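# Limits of learning-rate switching in portfolio selection

Claude

*Autonomous unpublished manuscript*

The aggregating algorithm links the 1/N portfolio, Cover's universal portfolio and the follow-the-leader portfolio through a single learning rate $\eta$. We determine what can be guaranteed over $n$ periods of an unrestricted market when $\eta$ is chosen from the data. With a sufficiently large but subpolynomial number of stocks, the best rule for switching within any set of rates has the worst-case regret of the best fixed rate in that set, up to a factor $n^{o(1)}$. Clipped to $[1,n]$, this regret is $1/\eta$ for $\eta\le1$ and $n(1-1/\eta)$ for $\eta>1$. Every fixed $\eta>1$ already suffers regret $n^{1-\varepsilon}$ with $O(\log n)$ stocks, and $o(\log n)$ stocks do not suffice. Changing the prior, or giving the leader a convex penalty, can lower the exponent to $1/2$ but no further. The proofs rest on an explicit market in which the leader loses its whole stake in $n^{1-\varepsilon}$ of the periods.

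Keywords: Aggregating algorithm; Follow the leader; Learning rate; Portfolio selection; Regret; Universal portfolio

JEL Classification: C11, C44, G11

## 1. Introduction

A sequential investment strategy is commonly judged by its regret, the amount by which its log-wealth falls short of that of the best constant rebalanced portfolio (BCRP). Cover's universal portfolio (CUP) has regret $O(p\log n)$ on every market of $p$ stocks and $n$ periods (Cover 1991, Cover and Ordentlich 1996). Vovk and Watkins (1998) identified the CUP with the aggregating algorithm (AA) of Vovk (1990) at learning rate $\eta=1$, and treated all $\eta\le1$. At the two ends of this family are the 1/N rule ($\eta=0$) and the successive constant rebalanced portfolio, or SCRP, of Gaivoronski and Stella (2000) ($\eta=\infty$).

Li *et al.* (2017) raised two questions about the family: whether the AA remains reliable for $\eta>1$, and what is gained by choosing $\eta$ afresh in each period. For bounded and well-conditioned markets they obtained regret $O(\sqrt{n\log n})$ at every fixed $\eta>1$. They also proposed the binary switch portfolio (BSP), in which a classifier selects $\eta=0$ or $\eta=\infty$. Data-driven rates have been successful in prediction with expert advice (de Rooij *et al.* 2014, Koolen *et al.* 2014), where Gravin *et al.* (2016) proved lower bounds for time-varying rates.

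The closest negative result for portfolios concerns the SCRP with a logarithmic penalty, which van Erven *et al.* (2020) conjectured to have optimal regret. Zimmert *et al.* (2022) refuted the conjecture with a lower bound of order $2^p\log n\log\log n$, valid when $n$ exceeds a power of $2^p$. In terms of the horizon, this gives $n^\gamma$ for a constant $\gamma<1/2$. Nearly linear lower bounds are known for gradient methods (Orseau *et al.* 2017). Penalties that depend on the data can attain the optimal order (Jézéquel *et al.* 2022, Jouanne *et al.* 2026).

This paper answers the worst-case form of both questions. We show that every fixed rate above one has nearly linear regret, and we locate the number of stocks at which this begins. We then prove a lower bound for all switching rules, which determines the value of every set of learning rates. Finally, we show that $n^{1/2+o(1)}$ is the best regret attainable by any prior at a fixed $\eta>1$, or by any fixed convex penalty.

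Section 2 constructs the basic market and treats fixed rates. Switching rules are the subject of section 3, and general priors and penalties that of section 4. Section 5 concludes. Appendix 1 collects standard tools, and Appendix 2 contains the proofs.

## 2. The AA with a fixed learning rate

### 2.1. Portfolios and regret

A market is a sequence of vectors of price relatives $\boldsymbol x_1,\dots,\boldsymbol x_n\in[0,\infty)^p\setminus\{0\}$, with $p\ge2$. Let $B$ be the simplex of portfolios, let $W_t(\boldsymbol b)=\prod_{s\le t}\boldsymbol x_s^T\boldsymbol b$, and let $\boldsymbol b_t^*$ maximize $W_t$ on $B$. A strategy that holds $\boldsymbol b_t$ in period $t$ has regret

$$R_n=\log W_n(\boldsymbol b_n^*)-\sum_{t=1}^n\log\boldsymbol x_t^T\boldsymbol b_t .$$

The AA with prior $\pi$ and rate $\eta\in[0,\infty)$ holds

$$\boldsymbol b_t^{(\eta)}=\frac{\int\boldsymbol b\,W_{t-1}(\boldsymbol b)^\eta\,\pi(\mathrm d\boldsymbol b)}{\int W_{t-1}(\boldsymbol b)^\eta\,\pi(\mathrm d\boldsymbol b)}.\tag{1}$$

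Until section 4, $\pi$ is uniform. The SCRP holds $\boldsymbol b_t^{(\infty)}=\boldsymbol b_{t-1}^*$, with ties broken arbitrarily, and starts from the 1/N portfolio. We write $y_t(\eta)=\boldsymbol x_t^T\boldsymbol b_t^{(\eta)}$, and $R_{n,p}(\eta)$ for the supremum of the regret over all markets.

The following elementary bound serves as a reference. For $\eta\le1$ it is the classical guarantee.

**Proposition 2.1** *For $0<\eta<\infty$,*

$$R_{n,p}(\eta)\le1+\frac{(p-1)\log(n+1)}{\eta}+n(\log\eta)_+ .$$

The last term allows a constant loss in every period. We shall see that it is nearly attained.

### 2.2. The tree market

Fix integers $J\ge3$, $L\ge0$ and $w\ge2$, and put

$$M=4^J,\qquad K=M/16,\qquad D=2M^{J+1},\qquad \xi_j=2^{-j}M^{-\min(j,J)}\quad(j\ge0).$$

Consider the complete $K$-ary tree with nodes $(k,i)$, where $0\le k\le L$ is the level and $0\le i<K^{L-k}$. Leaves have level $0$. The $j$th ancestor of $(k,i)$ is $(k+j,\lfloor i/K^j\rfloor)$, the $0$th being the node itself.

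There are $d=(L+1)D$ stocks, and the node $v=(k,i)$ is assigned the stock $a(v)=(k,\,i\bmod D)$. Let $\boldsymbol x_v$ have entry $\xi_j$ at the stock of the $j$th ancestor of $v$, for $0\le j\le L-k$, and zeros elsewhere. The *block* of $v$ consists of $w_v=w(4K)^k$ repetitions of $\boldsymbol x_v$.

The *tree market* lists the blocks in post-order: the subtrees of the children of a node come first, from left to right, followed by the block of the node. A subtree rooted at level $k$ has $K^k$ leaves and occupies

$$N_k=w(4K)^k\sum_{j=0}^k4^{-j}\in\Big[w(4K)^k,\ \tfrac43w(4K)^k\Big]$$

periods. Note that $K=(4K)^{1-1/(J-1)}$. Hence, if $w\le n$ and $L$ is the largest integer with $N_L\le n$, then

$$K^L\ge\frac{(n/w)^{1-1/(J-1)}}{6K},\qquad d\le D(1+\log n).\tag{2}$$

**Lemma 2.2** *Suppose that the block of a leaf $v$ begins in period $t+1$, and let $a$ be a stock in the support of $\boldsymbol x_v$. There are numbers $\gamma_u\ge0$, indexed by nodes whose blocks are complete at time $t$, such that $\sum_u\gamma_u\le1/4$ and*

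$$F_a(\boldsymbol z):=\sum_{s\le t}\frac{x_{s,a}}{\boldsymbol x_s^T\boldsymbol z}\le\sum_u\gamma_u\frac{w_u}{\boldsymbol x_u^T\boldsymbol z}\tag{3}$$

*for all $\boldsymbol z\ge0$ for which the denominators are positive. Moreover, if $t\ge1$, then $\boldsymbol x_v^T\boldsymbol b_t^*=0$.*

*Remark 1* By (2), the SCRP can be made to earn a zero return in $n^{1-\varepsilon}$ periods with $O(\log n)$ stocks. Old periods are eventually served by the stocks of distant ancestors, so the leader abandons the low-level stocks and these can be used again. Exploiting portfolios at which the past provides little curvature is an idea of Zimmert *et al.* (2022). The tree makes it possible to do so in a fraction $n^{-\varepsilon}$ of all periods.

### 2.3. Learning rates above one

**Theorem 2.3**

(a) *For every $\varepsilon\in(0,1)$ there is $C$ such that, for $n\ge C$ and $p\ge C\log n$,*

$$R_{n,p}(\eta)\ge(1-1/\eta)\,n^{1-\varepsilon}\qquad\text{for all }\eta\in(1,\infty).$$

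*A single market gives this bound for all $\eta$.*

(b) *If $\eta\in(1,\infty)$ is fixed and $p=o(\log n)$, then $R_{n,p}(\eta)\le n^{o(1)}$.*

*Remark 2* With $p=\lceil C\log n\rceil$, the regret is $O(\log^2n)$ at $\eta=1$ and at least a constant multiple of $n^{1-\varepsilon}$ at $\eta=1.01$. Part (b) shows that the order of $p$ cannot be reduced. It parallels the bound $O(p\log^pn)$ known for the logarithmic penalty (see van Erven *et al.* 2020, Zimmert *et al.* 2022).

*Remark 3* For finite $\eta$ the regret is continuous in the price relatives, so the zeros may be replaced by small positive numbers. There is no conflict with theorem 2.3 of Li *et al.* (2017), whose constants depend on the range of the price relatives and on an eigenvalue bound.

## 3. Switching the learning rate

### 3.1. The price of a learning rate

**Definition 3.1** A *switching rule* chooses $\eta_t\in[0,\infty]$ as an arbitrary function of $n$, $p$ and $\boldsymbol x_1,\dots,\boldsymbol x_{t-1}$, and holds $\boldsymbol b_t^{(\eta_t)}$. It has *menu* $A\subseteq[0,\infty]$ if it always chooses $\eta_t\in A$.

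The BSP is a rule with menu $\{0,\infty\}$. With the conventions $1/0=\infty$ and $1/\infty=0$, define

$$c_t(\eta)=\begin{cases}\min\{1,\,1/(t\eta)\},&0\le\eta\le1,\\ 1-1/\eta,&1<\eta\le\infty.\end{cases}$$

Our main result says that the market can charge a rule for each of its choices.

**Theorem 3.2** *There is an absolute constant $C$ with the following property. Let $\Lambda_n=\exp\{C(\log n)^{2/3}\}$, $n\ge C$ and $p\ge\Lambda_n$. For every switching rule there is a market on which*

$$R_n\ge\frac1{\Lambda_n}\sum_{t=1}^nc_t(\eta_t)-\Lambda_n .\tag{4}$$

*Remark 4* Theorem 2.3 does not imply (4). The one-period loss of a rate against the CUP contains an entropy increment of either sign. These increments telescope when the rate is constant, but a rule could try to collect only the favourable ones. The proof prevents this by interleaving many tree markets according to a Pólya urn. After a short initial phase, and with high probability, every $\eta>1$ then loses to the CUP in conditional expectation in each period.

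### 3.2. The value of a menu

For a non-empty menu $A$, which may depend on $n$, let

$$V_{n,p}(A)=\min\Big\{n,\ \inf_{\text{rules with menu }A}\ \sup_{\text{markets}}R_n\Big\}.$$

The cap at $n$ identifies all regrets that are linear or worse. Put

$$r_n(\eta)=\begin{cases}\min\{n,\,1/\eta\},&\eta\le1,\\ \max\{1,\,n(1-1/\eta)\},&\eta>1.\end{cases}$$

**Theorem 3.3** *Under the conditions of theorem 3.2, every menu satisfies*

$$\frac1{4\Lambda_n^2}\inf_{\eta\in A}r_n(\eta)\le V_{n,p}(A)\le2p\log(n+1)\inf_{\eta\in A}r_n(\eta).$$

*The upper bound uses only constant rules.*

*Remark 5* If $\Lambda_n\le p\le n^{o(1)}$, then $V_{n,p}(A)=n^{o(1)}\inf_Ar_n$ uniformly in $A$. Switching therefore never improves the regret exponent of the best fixed rate. A menu permits regret $n^{o(1)}$ if and only if it contains a rate between $n^{-o(1)}$ and $1+n^{-1+o(1)}$.

*Remark 6* The failure of the menu $\{0,\infty\}$ is easy to see, because the SCRP can be ruined. The theorem also excludes the natural repairs. For any fixed $\eta_0>1$, a rule that may use all of $\{0\}\cup[\eta_0,\infty]$ has regret at least $n^{1-o(1)}$, whatever classifier drives it.

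## 4. Other priors and penalties

One may try to protect an aggressive strategy by changing its prior. Consider two classes:

(i) the AA (1) with $\eta\in(1,\infty)$ and any probability measure $\pi$ on $B$;

(ii) the penalized SCRP, $\boldsymbol b_t\in\arg\max_B\{\log W_{t-1}-\psi\}$, where $\psi:B\to[0,\infty]$ is convex and lower semicontinuous with minimum $0$.

Both $\pi$ and $\psi$ may depend on $n$ and $p$. In the two cases define, respectively,

$$\Psi_t=\frac1\eta\log\int W_t^\eta\,\mathrm d\pi,\qquad\Psi_t=\max_B\{\log W_t-\psi\}.\tag{5}$$

The *cost* of the prior or penalty is $\Delta=\sup\{\log W_n(\boldsymbol b_n^*)-\Psi_n\}$, the supremum being over markets. Let $\beta=\min\{1/\eta,1-1/\eta\}$ in case (i) and $\beta=1/\log n$ in case (ii).

**Theorem 4.1** *For every $\varepsilon\in(0,1/2)$ there are $C$ and $n_0$ such that, for $n\ge n_0$ and $p\ge C\log n$, every strategy in* (i) *or* (ii) *satisfies*

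$$\sup_{\text{markets}}R_n\ge\max\left\{\Delta,\ \beta\left[\frac1C\Big(\frac n{1+\Delta}\Big)^{1-\varepsilon}-1\right]\right\}\ge\beta\,n^{1/2-\varepsilon}.$$

A matching upper bound follows from standard arguments.

**Proposition 4.2** *Let $\lambda>0$. In case* (i) *take the prior density proportional to $\prod_jb_j^{\eta\lambda}$, and in case* (ii) *take $\psi=-\lambda\sum_j\log(pb_j)$. Then $\Delta\le1+(\lambda+1)p\log(n+1)$, and $R_n\le\Delta+n/\lambda$ on every market.*

*Remark 7* Suppose that $p/\log n\to\infty$ and $p=n^{o(1)}$. Taking $\lambda=\sqrt n$ shows that the best prior at a fixed $\eta>1$ and the best convex penalty both have regret $n^{1/2+o(1)}$. For constant $\lambda$, the logarithmic penalty has regret $n^{1-o(1)}$. This raises the exponent obtained by Zimmert *et al.* (2022) to its largest possible value.

## 5. Concluding remarks

In an unrestricted market with many stocks, the guarantee of the universal portfolio ends abruptly at $\eta=1$. It is not recovered by switching between larger rates and the 1/N rule, by another prior, or by a fixed convex penalty.

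These are asymptotic worst-case statements with large constants. They do not contradict the empirical results of Li *et al.* (2017), but they show that a regret guarantee for such methods needs assumptions on the market. Two questions remain open: whether theorem 3.2 has a version for $O(\log n)$ stocks, and what switching achieves when the prior may also be chosen freely.

## References

Blum, A. and Kalai, A., Universal portfolios with and without transaction costs. *Mach. Learn.*, 1999, **35**, 193–205.

Bobkov, S. and Madiman, M., The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inf. Theory*, 2011, **57**, 4940–4954.

Brascamp, H.J. and Lieb, E.H., On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976, **22**, 366–389.

Cover, T.M., Universal portfolios. *Math. Finance*, 1991, **1**, 1–29.

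Cover, T.M. and Ordentlich, E., Universal portfolios with side information. *IEEE Trans. Inf. Theory*, 1996, **42**, 348–363.

de Rooij, S., van Erven, T., Grünwald, P.D. and Koolen, W.M., Follow the leader if you can, hedge if you must. *J. Mach. Learn. Res.*, 2014, **15**, 1281–1316.

Gaivoronski, A.A. and Stella, F., Stochastic nonstationary optimization for finding universal portfolios. *Ann. Oper. Res.*, 2000, **100**, 165–188.

Gravin, N., Peres, Y. and Sivan, B., Tight lower bounds for multiplicative weights algorithmic families. arXiv:1607.02834, 2016.

Guzmán, C., Mehta, N.A. and Mortazavi, A., Best-case lower bounds in online learning. arXiv:2106.12688, 2021.

Hazan, E., Agarwal, A. and Kale, S., Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 2007, **69**, 169–192.

Jézéquel, R., Ostrovskii, D.M. and Gaillard, P., Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

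Jouanne, V., Santoni, M.L. and Scullin, M.L., Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058, 2026.

Karlin, S., Proschan, F. and Barlow, R.E., Moment inequalities of Pólya frequency functions. *Pacific J. Math.*, 1961, **11**, 1023–1033.

Koolen, W.M., van Erven, T. and Grünwald, P.D., Learning the learning rate for prediction with expert advice. Advances in Neural Information Processing Systems 27, 2014.

Li, T., Chen, K., Feng, Y. and Ying, Z., Binary switch portfolio. *Quant. Finance*, 2017, **17**, 763–780.

Lovász, L. and Vempala, S., The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007, **30**, 307–358.

Orseau, L., Lattimore, T. and Legg, S., Soft-Bayes: Prod for mixtures of experts with log-loss. Proceedings of the International Conference on Algorithmic Learning Theory, 2017.

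van Erven, T., van der Hoeven, D., Kotłowski, W. and Koolen, W.M., Open problem: Fast and optimal online portfolio selection. Proceedings of the Conference on Learning Theory, 3864–3869, 2020.

Vovk, V.G., Aggregating strategies. Proceedings of the Third Workshop on Computational Learning Theory, 371–383, 1990.

Vovk, V. and Watkins, C., Universal portfolio selection. Proceedings of the Eleventh Annual Conference on Computational Learning Theory, 12–23, 1998.

Zimmert, J., Agarwal, N. and Kale, S., Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. arXiv:2202.02765, 2022.

## Appendix 1. Preliminaries

Throughout, $\theta=1/\eta$ and $\|X\|_k=(\mathrm E|X|^k)^{1/k}$. The *posterior* at time $t$ is the law proportional to $W_t^\eta\,\mathrm d\pi$.

**Log-concavity.** Affine images of log-concave laws are log-concave. We use four known facts.

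(F.1) If $X\ge0$ is log-concave and $k\ge1$, then $\mathrm EX^k\le\Gamma(k+1)(\mathrm EX)^k$ (Karlin *et al.* 1961). In particular, $\|X\|_2\le\sqrt2\,\mathrm EX$ and $\|X\|_k\le k\,\mathrm EX$.

(F.2) If $X$ is real and log-concave, then $\|X\|_k\le C_k\|X\|_1$ (Lovász and Vempala 2007).

(F.3) If $Z$ has a log-concave density $g$ on $\mathbb R^m$, then $\mathrm E\log g(Z)\ge\log\sup g-m$ (Bobkov and Madiman 2011).

(F.4) Under a density $e^{-V}$ on an open convex set, with $\nabla^2V$ positive definite, $\operatorname{Var}h\le\mathrm E[\nabla h^T(\nabla^2V)^{-1}\nabla h]$ (Brascamp and Lieb 1976).

**Regret decomposition.** With $\Psi_t$ as in (5), we have $\Psi_0=0$ and

$$R_n=\big[\log W_n(\boldsymbol b_n^*)-\Psi_n\big]+\sum_{t=1}^n\delta_t,\qquad\delta_t=\Psi_t-\Psi_{t-1}-\log\boldsymbol x_t^T\boldsymbol b_t ;\tag{A1}$$

see de Rooij *et al.* (2014) and Guzmán *et al.* (2021). The bracket is non-negative. For the AA, $\delta_t=\log(\|X\|_\eta/\mathrm EX)$, where $X=\boldsymbol x_t^T\boldsymbol b$ under the posterior at time $t-1$. Thus $\delta_t\le0$ for $\eta\le1$ and $\delta_t\ge0$ for $\eta\ge1$. For the penalized SCRP, $\delta_t=\Phi_t(\boldsymbol b_{t+1})-\Phi_t(\boldsymbol b_t)\ge0$, where $\Phi_t=\log W_t-\psi$.

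**Passage to the orthant.** For a market of $q$ stocks put

$$f_t(\boldsymbol z)=\sum_{s\le t}\log\boldsymbol x_s^T\boldsymbol z-\sum_az_a,\qquad\boldsymbol z\in[0,\infty)^q .$$

Then $f_t(r\boldsymbol b)=\log W_t(\boldsymbol b)+t\log r-r$ for $\boldsymbol b\in B$. For $t\ge1$, the maximizers of $f_t$ are therefore the points $\boldsymbol z^*=t\boldsymbol b_t^*$. Since $\partial_af_t=F_a-1$, they satisfy

$$F_a(\boldsymbol z^*)\le1,\quad\text{with equality if }z_a^*>0.\tag{A2}$$

Let $\mu_t^\eta$ have density proportional to $e^{\eta f_t}$. Under it, $r=\sum_az_a$ is gamma distributed with shape $\eta t+q$ and rate $\eta$. It is independent of $\boldsymbol z/r$, whose law is the posterior for the uniform prior. Hence

$$y_t(\eta)=\frac{Y_t(\eta)}{t-1+q\theta},\qquad Y_t(\eta)=\int\boldsymbol x_t^T\boldsymbol z\,\mu_{t-1}^\eta(\mathrm d\boldsymbol z).\tag{A3}$$

Given the other coordinates, the density of $z_a$ is $e^{-\eta z_a}$ times a non-decreasing function. So $z_a$ stochastically dominates an exponential variable of mean $\theta$.

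**Idle stocks and neutral periods.** A stock is *idle* if its price relatives are all zero. Adding $p-q$ idle stocks adds independent coordinates to $\mu_t^\eta$. It leaves $Y_t(\eta)$ and the wealth of the BCRP unchanged, and divides $y_t(\eta)$ by

$$\frac{t-1+p\theta}{t-1+q\theta}\ge1,\tag{A4}$$

which is read as $p/q$ when $\eta=0$. A period is *neutral* if all its price relatives equal one. Such a period changes neither $W_t$ nor the wealth of any strategy, so shorter markets can be padded to length $n$.

## Appendix 2. Proofs

*Proof of Proposition 2.1* We use the shrinking argument of Blum and Kalai (1999). Let $\pi$ have density proportional to $\prod_jb_j^{\eta\lambda}$, with $\lambda\ge0$, and let $\gamma=1/(n+1)$. Restricting the integral to the points $(1-\gamma)\boldsymbol b_n^*+\gamma\boldsymbol b'$, $\boldsymbol b'\in B$, gives

$$\int W_n^\eta\,\mathrm d\pi\ge\gamma^{p-1+p\eta\lambda}(1-\gamma)^{\eta n}W_n(\boldsymbol b_n^*)^\eta .$$

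Therefore

$$\log W_n(\boldsymbol b_n^*)-\Psi_n\le1+\{(p-1)\theta+p\lambda\}\log(n+1).\tag{B1}$$

Take $\lambda=0$. The posterior is log-concave, so $\delta_t\le(\log\eta)_+$ by (F.1). Now apply (A1). □

*Proof of Lemma 2.2* Let $v_m$ be the ancestor of $v$ at level $m$, and let $a=a(v_m)$. Let $\mathcal U$ consist of all left siblings of $v_0,\dots,v_{L-1}$. The completed blocks are exactly those in the subtrees rooted in $\mathcal U$.

Since $\xi_{i+j}\ge\xi_i\xi_j$, a node $s$ at depth $j$ below $u$ satisfies $\boldsymbol x_s\ge\xi_j\boldsymbol x_u$ coordinatewise. Also $w_s=(4K)^{-j}w_u$. Thus (3) holds with

$$\gamma_u=\sum_{j\ge0}\ \sum_{s\text{ at depth }j\text{ below }u}(4K)^{-j}\,\frac{x_{s,a}}{\xi_j},\qquad u\in\mathcal U .$$

First let $u$ have level $m-l$, with $l\ge1$. Then $v_m$ is an ancestor of $u$, and

$$\gamma_u\le\sum_{j\ge0}4^{-j}\frac{\xi_{j+l}}{\xi_j}\le2^{-l}\Big(\frac1M\sum_{j<J}4^{-j}+\sum_{j\ge J}4^{-j}\Big)\le2^{-l}\frac8{3M}.$$

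Each level contains fewer than $K$ nodes of $\mathcal U$. These nodes therefore contribute at most $8K/(3M)=1/6$ in total.

Next consider all $u\in\mathcal U$ of level $m+l$, with $l\ge0$. A node in their subtrees has a non-zero entry at $a$ only if it has an ancestor $s'$ of level $m$ with $a(s')=a$. Such an $s'$ lies to the left of $v_m$, and both descend from $v_{m+l+1}$. Their indices differ by a positive multiple of $D$ smaller than $K^{l+1}$, so there are at most $K^{l+1}/D$ such nodes $s'$.

The $K^i$ nodes at depth $i$ below $s'$ have entry $\xi_i$ at $a$, and $\xi_i/\xi_{l+i}\le1/\xi_l\le2^lM^J$. The total contribution is at most

$$\sum_{l\ge0}\frac{K^{l+1}}D(4K)^{-l}\,2^lM^J\sum_{i\ge0}4^{-i}=\frac{8KM^J}{3D}=\frac1{12}.$$

Hence $\sum_u\gamma_u\le1/4$.

Finally, (A2) at the stock $a(u)$ gives $w_u/\boldsymbol x_u^T\boldsymbol z^*\le1$. By (3),

$$F_a(\boldsymbol z^*)\le1/4\quad\text{for every }a\text{ in the support of }\boldsymbol x_v,\tag{B2}$$

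and (A2) forces $z_a^*=0$ on that support. □

The next lemma compares all rates above one with the CUP in a single period.

**Lemma B.1** *Consider the tree market, and let $\kappa=1/2000$. There are non-decreasing functions $H_t:(0,1)\to[0,\,d+d\log(t+1)]$ such that, for all $\eta\in(1,\infty)$,*

$$\log\frac{Y_t(1)}{Y_t(\eta)}\ge(1-\theta)g_t(\theta),\qquad g_t=\kappa\,\mathrm I_{\{\text{a leaf block begins at }t\}}+H_t-H_{t-1}.$$

*Proof* Define

$$G_t(\theta)=\theta\log\int e^{f_t/\theta}\,\mathrm d\boldsymbol z,\qquad H_t(\theta)=\frac{G_t(1)-G_t(\theta)}{1-\theta}.$$

The function $G_t$ is the perspective of a convex function, hence convex. Its chord slope $H_t$ is therefore non-decreasing.

If $\boldsymbol z^*$ maximizes $f_t$ and $\boldsymbol z\ge0$, then $f_t(\boldsymbol z^*+\boldsymbol z)\ge f_t(\boldsymbol z^*)-\sum_az_a$. Integration gives $G_t(1)\ge\max f_t$. It follows that

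$$G_t(\theta)\le\theta G_t(1)+(1-\theta)\max f_t\le G_t(1),$$

so $H_t\ge0$.

By Jensen's inequality, $G_t(\theta)\ge\theta G_t(1)+(1-\theta)\int f_t\,\mathrm d\mu_t^1$. Hence $H_t$ is at most the entropy of $\mu_t^1$. Comparison with independent exponentials of mean $t+1$ bounds this entropy by $d\log(t+1)+(t+d)/(t+1)$. This proves the stated range of $H_t$.

Let $X=\boldsymbol x_t^T\boldsymbol z$ under $\mu_{t-1}^\eta$, and let $U=X/\mathrm EX$. Since $G_t(\theta)-G_{t-1}(\theta)=\log\|X\|_\eta$,

$$\log\frac{Y_t(1)}{Y_t(\eta)}=(1-\theta)\{H_t(\theta)-H_{t-1}(\theta)\}+\theta\log\mathrm EU^\eta .$$

Jensen's inequality under the law with density $U$, followed by Pinsker's inequality, gives

$$\theta\log\mathrm EU^\eta\ge(1-\theta)\,\mathrm E[U\log U]\ge2(1-\theta)\{\mathrm E(U-1)_+\}^2 .$$

As $2e^{-6}/9>\kappa$, it remains to show that $\mathrm E(U-1)_+\ge e^{-3}/3$ when the block of a leaf $v$ begins at $t$.

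Let $u$ have a completed block, and condition on all coordinates except $z_{a(u)}$. The density of $\boldsymbol x_u^T\boldsymbol z$ at $x>0$ is then $x^{\eta w_u}e^{-\eta x}$ times a non-decreasing function. So $\boldsymbol x_u^T\boldsymbol z$ dominates a gamma variable of shape $\eta w_u+1$ and rate $\eta$, and

$$\mathrm E\Big(\frac{w_u}{\boldsymbol x_u^T\boldsymbol z}\Big)^2\le\frac{\eta w_u}{\eta w_u-1}\le2 .$$

By lemma 2.2, applied at time $t-1$, and Minkowski's inequality, $\|F_a\|_2\le\sqrt2/4$ on the support of $\boldsymbol x_v$. The identity $\int\partial_a(z_ae^{\eta f_{t-1}})\,\mathrm d\boldsymbol z=0$, the Cauchy–Schwarz inequality and (F.1) now yield

$$\mathrm Ez_a=\theta+\mathrm E[z_aF_a]\le\theta+\tfrac12\mathrm Ez_a .$$

Thus $\mathrm EX\le2\theta\sum_j\xi_j\le3\theta$. On the other hand, $X\ge z_{a(v)}$ dominates $\theta Z$, where $Z$ is standard exponential. Therefore $\mathrm E(U-1)_+\ge\mathrm E(Z/3-1)_+=e^{-3}/3$. □

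By (A3), in any market of $q$ stocks and for $\eta>1$,

$$\log\frac{y_t(1)}{y_t(\eta)}\ge\log\frac{Y_t(1)}{Y_t(\eta)}-(1-\theta)\frac q{t-1}\qquad(t\ge2).\tag{B3}$$

For $t=1$ the left side is zero.

*Proof of Theorem 2.3* (a) Choose $J$ with $1/(J-1)\le\varepsilon/2$, take $w=2$, and choose $L$ as in (2). Add idle stocks, and then pad with neutral periods. The CUP on the $d$ stocks of the tree earns no more than the BCRP. By (A4), (B3) and lemma B.1,

$$R_n\ge(1-\theta)\sum_{t=2}^{N_L}\Big(g_t(\theta)-\frac d{t-1}\Big)\ge(1-\theta)\{\kappa(K^L-1)-d(3+\log n)\}.$$

By (2), the expression in braces exceeds $n^{1-\varepsilon}$ for large $n$.

(b) Rescale each $\boldsymbol x_t$ to have largest entry one. Fix an integer $h\ge1$ and let $\alpha=(\eta n+p)^{1/h}$. Round each entry of $\boldsymbol x_t$ up to the set $\{1,\alpha^{-1},\dots,\alpha^{-h}\}$, and call the result $\boldsymbol c_t$. It takes at most $(h+1)^p$ values, and

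$$\boldsymbol x_t\le\boldsymbol c_t\le\alpha\boldsymbol x_t+\alpha^{-h}\mathbf 1 .$$

Let $\boldsymbol v_t=\boldsymbol x_t/\boldsymbol c_t\in[0,1]^p$, the quotient being coordinatewise, and put

$$\Sigma_t=I+\sum_{s<t:\ \boldsymbol c_s=\boldsymbol c_t}\boldsymbol v_s\boldsymbol v_s^T,\qquad e_t=\boldsymbol v_t^T\Sigma_t^{-1}\boldsymbol v_t .$$

Draw $\boldsymbol b,\boldsymbol b'$ independently from the posterior at time $t-1$, and define

$$\zeta_j=\frac{c_{t,j}(b_j-b_j')}{\boldsymbol c_t^T(\boldsymbol b+\boldsymbol b')},\qquad\tau_s=\frac{\boldsymbol x_s^T(\boldsymbol b-\boldsymbol b')}{\boldsymbol x_s^T(\boldsymbol b+\boldsymbol b')}.$$

Then $\sum_j\zeta_j^2\le1$, and $|\boldsymbol v_s^T\boldsymbol\zeta|\le|\tau_s|$ whenever $\boldsymbol c_s=\boldsymbol c_t$. Moreover,

$$\sum_{s<t}\tau_s^2\le-\sum_{s<t}\log(1-\tau_s^2)=\log\frac{W_{t-1}((\boldsymbol b+\boldsymbol b')/2)^2}{W_{t-1}(\boldsymbol b)W_{t-1}(\boldsymbol b')} .$$

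By (F.3), the right side has mean at most $2(p-1)\theta$. Hence $\mathrm E\,\boldsymbol\zeta^T\Sigma_t\boldsymbol\zeta\le2p$, and so $\mathrm E(\boldsymbol v_t^T\boldsymbol\zeta)^2\le2pe_t$.

Let $X=\boldsymbol x_t^T\boldsymbol b$ and $U=X/\mathrm EX$. By (A3) and $\mathrm Ez_a\ge\theta$, we have $\mathrm EX\ge\alpha^{-h}$. Consequently $\mathrm E\,\boldsymbol c_t^T\boldsymbol b\le2\alpha\,\mathrm EX$. The Cauchy–Schwarz inequality and (F.1) give

$$\mathrm E|U-1|\le\frac{\mathrm E\big[|\boldsymbol v_t^T\boldsymbol\zeta|\ \boldsymbol c_t^T(\boldsymbol b+\boldsymbol b')\big]}{\mathrm EX}\le8\alpha\sqrt{pe_t}.$$

For $u\ge0$ we have $u^\eta-1-\eta(u-1)\le C_\eta(|u-1|^2+|u-1|^{\eta+1})$. Together with (F.2) and $\mathrm E|U-1|\le2$, this implies

$$\delta_t\le\mathrm EU^\eta-1\le C_\eta'(\mathrm E|U-1|)^2\le C_\eta''\,p\alpha^2\log(1+e_t).$$

Over the periods with a given value of $\boldsymbol c_t$, the terms $\log(1+e_t)$ sum to a log-determinant, as in Hazan *et al.* (2007). The matrix has trace at most $p(n+1)$, so the sum is at most $p\log(n+1)$. Therefore

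$$\sum_t\delta_t\le C_\eta''\,p^2(h+1)^p(\eta n+p)^{2/h}\log(n+1).$$

If $p=o(\log n)$, then (A1) and (B1) give $R_{n,p}(\eta)\le n^{2/h+o(1)}$. Since $h$ is arbitrary, the claim follows. □

*Proof of Theorem 3.2* Let $n$ be large. Use the tree market with $J=\lceil(\log n)^{1/3}\rceil$, $w=2$, and the smallest $L$ for which $N_L\ge n$. Put

$$P=d+d\log(n+1),\qquad\rho=\frac{\kappa\,4^{-L}}{10^4K^3},\qquad Q=\Big\lceil\frac{P^2}{\rho^2}(\log n)^6\Big\rceil,\qquad q=Qd,\qquad k_0=\Big\lceil\frac{QP}\rho\Big\rceil .$$

Since $\log D=O(J^2)$ and $L=O((\log n)/J)$, each of $P$, $1/\rho$, $q$ and $k_0$ is $\exp\{O((\log n)^{2/3})\}$. The argument has three parts.

(I) *An interleaved market.* Divide $q$ stocks into $Q$ groups of size $d$. We generate random vectors $\tilde{\boldsymbol x}_1,\dots,\tilde{\boldsymbol x}_n$. Let $\sigma_i$ be one plus the number of times that group $i$ was selected in the first $k$ draws. Draw $k+1$ selects group $i$ with probability $\sigma_i/(k+Q)$. The vector $\tilde{\boldsymbol x}_{k+1}$ equals the $\sigma_i$th vector of the tree market on that group, and is zero elsewhere.

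Let $\ell_k(\eta)=\log\{y_k(1)/y_k(\eta)\}$ in this market. The measure $\mu_k^\eta$ is a product over the groups. So, when group $i$ is selected, $Y_{k+1}(\eta)$ equals the quantity $Y_{\sigma_i}(\eta)$ of the tree market. Lemma B.1 and (B3) show that $\ell_k(\eta)\ge-(P+q)$ for all $\eta\in(1,\infty)$. They also show that, for $k\ge1$,

$$\mathrm E[\ell_{k+1}(\eta)\mid\text{first }k\text{ draws}]\ge(1-\theta)\Big(\bar g_k(\theta)-\frac qk\Big),\qquad\bar g_k=\frac1{k+Q}\sum_{i=1}^Q\sigma_i\,g_{\sigma_i}.\tag{B4}$$

(II) *A bound uniform in the rate.* We claim that, for $k_0\le k<n$,

$$\mathrm P\{\bar g_k(\theta)\ge2\rho\text{ for all }\theta\in(0,1)\}\ge1-1/n.\tag{B5}$$

Let $T=k+Q\le2n$ and $\nu=T/Q$, so that $P/\rho\le\nu\le n$. In a Pólya urn, $(\sigma_1,\dots,\sigma_Q)$ is uniform on the positive integer vectors with sum $T$. This is the law of $Q$ independent geometric variables of mean $\nu$, conditioned on having sum $T$. Because $Q$ is a mode of the binomial law below, the conditioning event has probability

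$$\frac QT\,\mathrm P\{\mathrm{Bin}(T,Q/T)=Q\}\ge\frac Q{T(T+1)}\ge\frac1{4n^2}.\tag{B6}$$

We first take the $\sigma_i$ independent. Fix $\theta$, let $m=\min\{n,\lfloor\nu\log^2n\rfloor\}$, and put $Z_i=(\sigma_i/\nu)g_{\sigma_i}(\theta)$ if $\sigma_i\le m$ and $Z_i=0$ otherwise. Then

$$\mathrm EZ_i=\sum_{s\le m}\omega_sg_s(\theta),\qquad\omega_s=\frac s{\nu^2}\Big(1-\frac1\nu\Big)^{s-1}.$$

The sequence $\omega_s$ is unimodal and at most $1/\nu$. Its superlevel sets in $[1,m]$ are intervals, and on each of them the increments $H_s-H_{s-1}$ sum to at least $-P$. Integrating over the levels gives

$$\sum_{s\le m}\omega_s(H_s-H_{s-1})\ge-P/\nu\ge-\rho .$$

Choose $j$ with $N_j\le\nu<N_{j+1}$. Then $1\le j\le L$ and $N_j\le m$. At least $K^j/2$ leaf blocks begin in $(N_{j-1},N_j]$, and $\omega_s\ge N_{j-1}/(e\nu^2)$ on this interval. Their contribution to $\mathrm EZ_i$ is at least

$$\kappa\,\frac{K^j}2\cdot\frac{2(4K)^{j-1}}{9e(4K)^{2j+2}}\ge\frac{\kappa\,4^{-L}}{1600K^3}\ge6\rho .$$

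Thus $\mathrm EZ_i\ge5\rho$. Since $|Z_i|\le2P\log^2n$, Hoeffding's inequality gives

$$\mathrm P\Big\{\frac1Q\sum_iZ_i<4\rho\Big\}\le e^{-(\log n)^2/8}.\tag{B7}$$

Now classify $\theta\in(0,1)$ by the vector $(\lfloor H_s(\theta)/\rho\rfloor)_{0\le s\le n}$. Each coordinate is non-decreasing in $\theta$, so there are at most $1+(n+1)P/\rho\le n^2$ classes. Within a class every $g_s$ varies by at most $2\rho$, and so does the weighted average $\bar g_k$.

Apply (B7) to one representative of each class. Also, $\mathrm P\{\sigma_i>\nu\log^2n\}\le e^{1-\log^2n}$. On the conditioning event every $\sigma_i$ is at most $n$. If in addition no $\sigma_i$ exceeds $\nu\log^2n$, then $\bar g_k=Q^{-1}\sum_iZ_i$. By (B6), the event in (B5) fails with probability at most

$$4n^2\big(n^2e^{-(\log n)^2/8}+ne^{1-\log^2n}\big)\le1/n .$$

This proves (B5).

(III) *The response to a rule.* Let $p\ge2q$. Call $q$ of the stocks active, and keep the rest idle. In period $t$ the market responds to $\eta_t$ as follows.

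- If $t=1$ or $\eta_t\le1$, all active stocks have price relative one.
- If $t\ge2$ and $1<\eta_t<\infty$, the active stocks follow the next unused vector $\tilde{\boldsymbol x}_k$.
- If $t\ge2$ and $\eta_t=\infty$, only one previously idle stock pays.

In the third case the rule holds none of the paying stock, and its regret is infinite. We may therefore assume that this case occurs for no outcome of the draws.

The CUP on the active stocks earns no more than the BCRP, so $R_n$ is at least the total log-loss of the rule against that CUP. By (A4), the loss in a period of the first kind is at least

$$\log\Big(1+\frac{q\theta_t}{t-1+q\theta_t}\Big)\ge\frac14c_t(\eta_t),$$

where the left side is read as $\log2$ if $t=1$ or $\eta_t=0$.

Periods of the first kind are neutral for the active stocks. Hence, by (A4) again, the loss in the $k$th period of the second kind is at least $\ell_k(\eta_{(k)})$, where $\eta_{(k)}$ is the rate used in that period. Both the occurrence of that period and $\eta_{(k)}$ are determined by the first $k-1$ draws. Consider

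$$S=\sum_k\big\{\ell_k(\eta_{(k)})-\rho(1-1/\eta_{(k)})\big\},$$

summed over the periods of the second kind that occur.

Every term is at least $-(P+q+1)$. For $k\ge k_0$ we have $q/k\le\rho$. By (B4) and (B5), term $k+1$ then has non-negative conditional expectation outside an event of probability $1/n$. Therefore

$$\mathrm ES\ge-(k_0+1)(P+q+1).$$

Some outcome of the draws has $S\ge\mathrm ES$. On the resulting market,

$$R_n\ge\rho\sum_{t=1}^nc_t(\eta_t)-(k_0+1)(P+q+1).$$

Choosing $C$ so that $\Lambda_n$ exceeds $2q$, $1/\rho$ and $(k_0+1)(P+q+1)$ completes the proof. □

*Proof of Theorem 3.3* Write $r=\inf_Ar_n$ and $V=V_{n,p}(A)$. If $V=n$, the lower bound is immediate. Otherwise, $nc_t(\eta)\ge r_n(\eta)-1$ and (4) give $r\le1+\Lambda_nV+\Lambda_n^2$. Also $V\ge\log2$, as is seen by letting one stock pay in the first period and making the other periods neutral. Hence $r\le4\Lambda_n^2V$.

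For the upper bound, take $\eta\in A$. If $r_n(\eta)\ge n/2$, use $V\le n$. Otherwise $2/n<\eta<2$, and we apply proposition 2.1 to the constant rule $\eta$. If $\eta\le1$, its regret is at most $p\log(n+1)\,r_n(\eta)$. If $\eta>1$, then $\log\eta\le2(1-1/\eta)$, and its regret is at most $p\log(n+1)+2r_n(\eta)$. Both bounds suffice. □

*Proof of Theorem 4.1* By (A1), the worst-case regret is at least $\Delta$, so assume that $\Delta<\infty$. By padding, $\log W_t(\boldsymbol b_t^*)-\Psi_t\le\Delta$ for all $t\le n$. Let $\Delta'=\Delta+2$ and

$$B_t=\{\boldsymbol b\in B:\ \log W_t(\boldsymbol b)\ge\log W_t(\boldsymbol b_t^*)-\Delta'\}.$$

In case (i), the posterior at time $t$ gives mass at most $e^{-2\eta}\le e^{-2}$ to the complement of $B_t$. In case (ii), $\boldsymbol b_{t+1}\in B_t$.

Choose $J$ with $1/(J-1)\le\varepsilon$, and let $w=\lceil32\Delta'\rceil\le65(1+\Delta)$. If $w>n$, the first inequality of the theorem is trivial for $C\ge65$. Otherwise use the tree market with $L$ as in (2), adding idle stocks and padding. We show that $\sum\delta_t\ge\beta/8$ over every leaf block except the first.

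Let the block of such a leaf $v$ occupy periods $t+1,\dots,t+w$, so that $t\ge w$. Put $X(\boldsymbol b)=\boldsymbol x_v^T\boldsymbol b$ and $X_0=4\Delta'/(3t)$. Concavity, (A2) and (B2) give

$$f_t(\boldsymbol z)\le f_t(\boldsymbol z^*)-\sum_a\{1-F_a(\boldsymbol z^*)\}z_a\le f_t(\boldsymbol z^*)-\tfrac34\boldsymbol x_v^T\boldsymbol z .$$

Taking $\boldsymbol z=t\boldsymbol b$ shows that $X\le X_0$ on $B_t$.

Next let $\boldsymbol b\in B_{t+w}$ and $\boldsymbol z=(t+w)\boldsymbol b$. If $\boldsymbol x_v^T\boldsymbol z\le w/4$, then adding $w/2$ to $z_{a(v)}$ raises $f_{t+w}$ by at least $w\log3-w/2>\Delta'$. This contradicts $\boldsymbol b\in B_{t+w}$. Hence $X(\boldsymbol b)\ge w/(8t)$, and we have proved

$$X\le X_0\ \text{ on }B_t,\qquad X\ge3X_0\ \text{ on }B_{t+w}.\tag{B8}$$

*Case* (i). Let $\varphi(x)=\min\{1,(\log(x/X_0))_+\}$. By (B8), the posterior mean of $\varphi(X)$ rises during the block by at least $1-2e^{-2}>5/8$. One period multiplies the posterior by $U=X^\eta/\mathrm EX^\eta$, and so changes this mean by

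$$\mathrm E\big[\{\varphi(X)-\varphi(\|X\|_\eta)\}(U-1)\big]\le\mathrm E\big[\min\{1,|\log U|\}\,|U-1|\big]\le5\,\mathrm E(\sqrt U-1)^2 .$$

The last step uses $|u-1|/(\sqrt u-1)^2=\coth(|\log u|/4)\le1+4/|\log u|$.

We also have

$$\theta u+1-\theta-\beta(\sqrt u-1)^2\ge u^\theta .$$

Indeed, the left side equals $2\theta\sqrt u+1-2\theta$ for $\theta\le1/2$ and $(2\theta-1)u+2(1-\theta)\sqrt u$ for $\theta\ge1/2$, so the weighted arithmetic–geometric mean inequality applies. The term of (A1) for this period therefore satisfies

$$\delta=-\log\mathrm EU^\theta\ge1-\mathrm EU^\theta\ge\beta\,\mathrm E(\sqrt U-1)^2 .$$

Summing over the block gives at least $\beta/8$.

*Case* (ii). For $1\le m\le w$, put $\varrho_m=X(\boldsymbol b_{t+m})/X(\boldsymbol b_{t+m+1})$. If some $\varrho_m$ vanishes, the regret is infinite. Otherwise, note that $\Phi_{t+m}-m\log X=\Phi_t$ is concave. Optimality of $\boldsymbol b_{t+m+1}$ along the segment towards $\boldsymbol b_{t+m}$ gives, for $0<s<1$,

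$$0\ge m\log\{1+s(\varrho_m-1)\}-s(\delta_{t+m}+m\log\varrho_m).$$

Dividing by $s$ and letting $s\to0$ yields

$$\delta_{t+m}\ge m(\varrho_m-1-\log\varrho_m).\tag{B9}$$

Let $h_m=\min\{1,(-\log\varrho_m)_+\}$. Then $\delta_{t+m}\ge mh_m^2/3$, and $\sum_mh_m\ge1$ by (B8). By the Cauchy–Schwarz inequality,

$$\sum_{m=1}^w\delta_{t+m}\ge\frac1{3\sum_{m\le w}1/m}\ge\frac1{3(1+\log n)}\ge\frac\beta8 .$$

In both cases all other terms of (A1) are non-negative, so $R_n\ge\beta(K^L-1)/8$. The first inequality of the theorem now follows from (2). The second follows for large $n$ by treating $\Delta\ge\sqrt n$ and $\Delta<\sqrt n$ separately. □

*Proof of Proposition 4.2* In case (i), the bound on $\Delta$ follows from (B1). Let $X=\boldsymbol x_t^T\boldsymbol b$ and $\chi(s)=\log\mathrm EX^s$ under the posterior at time $t-1$. For $s\ge0$, $\chi''(s)$ is the variance of $\log X$ under the posterior tilted by $X^s$. The negative log-density of this law has Hessian at least $\eta\lambda\operatorname{diag}(b_j^{-2})$ on the tangent space of $B$. Since $\sum_jb_j^2x_{t,j}^2\le X^2$, (F.4) gives $\chi''\le1/(\eta\lambda)$. Hence

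$$\delta_t=\int_0^1\{\chi'(\eta s)-\chi'(s)\}\,\mathrm ds\le\frac{\eta-1}{2\eta\lambda}\le\frac1\lambda .$$

In case (ii), evaluating $\Phi_n$ at $(n\boldsymbol b_n^*+\mathbf 1/p)/(n+1)$ gives $\Delta\le1+\lambda p\log(n+1)$. Let $u_j=b_{t+1,j}/b_{t,j}$. The argument for (B9), applied to the terms $\lambda\log b_j$, gives

$$\Phi_{t-1}(\boldsymbol b_t)-\Phi_{t-1}(\boldsymbol b_{t+1})\ge\lambda\sum_j(u_j-1-\log u_j).$$

Since $\boldsymbol x_t^T\boldsymbol b_{t+1}/\boldsymbol x_t^T\boldsymbol b_t\le\max_ju_j$,

$$\delta_t\le\max_{u>0}\{\log u-\lambda(u-1-\log u)\}=(1+\lambda)\log(1+1/\lambda)-1\le1/\lambda .$$

In both cases (A1) gives $R_n\le\Delta+n/\lambda$. □
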